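# On the Shannon Learning Capacity of Floating Gossip with Uniformly Mixed Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Floating Gossip, mobile nodes train models on their own observations, merge them when they meet, and discard them when they leave a given zone. We determine how much such a population can learn when training and merging are arbitrary operations on models of $L$ bits. We assume $N\to\infty$ nodes with uniformly mixed Poisson contacts, exponential sojourn times, instantaneous exchange of whole models, and independent uniform observations. Information counts as stored if it can be obtained from all the models together, given the history of events.

With $R>1$ contacts per sojourn, the fraction of the total memory that can hold information over long periods is exactly
$$c^*=1-\frac{1+\ln R}{R}.$$
Below this fraction, averaging with fixed weights over the field with four elements preserves suitably encoded data for a time exponential in $N$. Above it, every protocol fails within a bounded time. We also derive the exact forgetting curve, and the exact learning capacity for a stream of small observations with long lifetimes. In that regime, protocols that copy observations without merging them have zero capacity.

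## I. Introduction

Device-to-device communication allows the users in an area to learn about it without any infrastructure. Floating Gossip (FG), proposed by Rizzo, Pérez Palma, Ajmone Marsan and Mancuso [1], does so by combining Gossip Learning [2] with Floating Content [3]. No user stays for long, so knowledge survives only if it is repeatedly handed over.

The question behind [1] is how much information such a group can absorb. The analysis there treats a merge as the union of two training sets, with the oldest observations dropped when a model is full. Its authors point out that the union rule is an approximation. It is also just one way of using the memory, and it makes different nodes store largely the same observations. A capacity in Shannon's sense must range over all training and merging rules.

In this paper we find that capacity for a large, uniformly mixed population with exponential sojourn times, under the assumptions of Section III. The central difficulty is that a node neither chooses whom it meets nor knows when it will leave, and it meets a bounded number of peers on average however large $N$ is. Our contributions are the following.

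- We compute the largest amount of information that the population can hold in steady state, when an observation is as large as a model. With one witness per observation, it equals the model availability of [1] minus a Kullback–Leibler term (Theorem 1).
- We compute the largest amount that can be carried across a time interval of any given length (Theorem 2).
- We prove a sharp threshold at $c^*NL$ bits between loss in bounded time and exact retention for exponential time (Theorem 3).
- For small observations with long lifetimes, we show that the learning capacity is $\min\{1-R^{-\Lambda},c^*/x\}$. Here $\Lambda$ is the number of witnesses of an observation and $x$ is the load offered to the memory (Theorem 4). Replication alone achieves zero in this regime (Proposition 1).

The upper bounds in the four theorems hold even for nonlinear protocols that know all future contacts and departures. The protocols that attain them use a single fixed averaging rule at every contact.

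## II. Related Work

The closest works are [1] and the mean field study of the storage capacity of Floating Content by the same authors [4]. Both evaluate specified schemes. Neither gives a converse over all merging rules.

First, our problem is one of network coding. Cut-set bounds and their achievability by generic linear codes are classical [5], [6]. Coded gossip was introduced in [7], and the optimality of random linear coding with finite buffers over large fields was shown in [8]. These results express performance through a minimum cut. We evaluate that cut for an open population, and attain it with constant coefficients in a fixed small field.

Second, storage under node failures has been studied through regenerating codes [9], through bounds on repair traffic [10], and through dynamical storage networks [11]. In those models a repair procedure reads from many surviving nodes. FG has no repair procedure, only chance encounters.

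Third, related transitions appear in random circuits. Lyons, Choi and Altman [12] give arguments and numerical evidence for a directed percolation transition in one-dimensional classical circuits with erasures. Nahum et al. [13] describe an exponentially long information plateau in all-to-all monitored quantum circuits, where the relevant cut is undirected. To our knowledge, the formulas below have not appeared in any of these lines of work.

Our proofs borrow several ideas. The derivative of the rank of a random subset is an EXIT function, up to complementation [14]. Removing short linear relations by conditioning on random coordinates is the idea behind the pinning lemma of [15]. Hamilton–Jacobi equations are used for mean field inference in [16], and Lemma 3 is a version of the classical uniqueness theorem for semiconcave solutions [17, Sec. 3.3]. Inequality (9) is the quaternary form of Samorodnitsky's bound on weight distributions [18], [19]. We prove the versions that we need.

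## III. The Floating Gossip Scheme: System Model

### A. Modeling assumptions

The Replication Zone (RZ) has $N$ positions, each occupied by one node. The time unit is the mean sojourn time. Three kinds of events occur according to independent Poisson processes.

- **Replacements.** At rate $1$ per position, the node leaves and a newcomer with the default model $0$ takes its place.
- **Contacts.** Each pair meets at rate $R/(N-1)$. We assume $R>1$ throughout.
- **Observations.** At total rate $\nu N$, an independent uniform string of $\ell$ bits is shown to a uniformly chosen set of $\Lambda$ nodes, its *witnesses*.

Node $i$ holds a model $X_i(t)$ of $L$ bits, which is all that it stores. We write $X(t)=(X_1(t),\dots,X_N(t))$, and take $L$ and $\ell$ even. Unless stated otherwise, $X(0)=0$.

The *history* $\Omega$ lists the times and participants of all past and future events, and any random choices of the protocol. It is independent of the values of the observations and of any message to be stored.

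### B. Some definitions

**Definition 1.** *A protocol specifies the new models of two nodes in contact as functions of their two old models, and the new model of a witness as a function of its old model and the observation. A node may also recompute its own model at any time. All these functions may depend on $\Omega$.*

This class includes protocols that skip contacts, truncate transfers or postpone computations, provided that queued data count towards the $L$ bits.

**Definition 2.** *Regard models as vectors over $\mathbb F_4$, and fix $\theta\in\mathbb F_4\setminus\{0,1\}$. The averaging rule replaces the models of two nodes in contact by*
$$\theta X_i+(1-\theta)X_j,\qquad (1-\theta)X_i+\theta X_j .$$
*Additive training adds an observation to the model of each witness.*

The matrix of the averaging rule has nonzero entries and determinant $1$.

**Definition 3.** *The stored information about data $Z$ at time $t$ is the mutual information $I(Z;X(t)\mid\Omega)$, in bits. An observation is recoverable at time $t$ if, for the realized history, its value is a function of $X(t)$.*

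These notions concern the population as a whole. The node stored information of [1] concerns a single node, which can never hold more than $L$ bits.

## IV. Performance Analysis

### A. Derivation of the rank profile

A *linear system* assigns to each position a vector $v_i$ over some field. The initial vectors are deterministic, and events act as follows.

- A replacement sets $v_i=0$.
- A contact multiplies the pair $(v_i,v_j)$ by an invertible $2\times2$ matrix with nonzero entries.
- An observation introduces a new independent vector $e$. Each witness replaces $v_i$ by a combination of $v_i$ and $e$ with nonzero weights.

We use two such systems. The *averaging system* has the weights of Definition 2, so that $v_i$ lists the coefficients of the data in $X_i$. The *generic system* has independent real weights, uniform on $(0,1)$.

Let $r_t(S)$ be the rank of $\{v_i:i\in S\}$ at time $t$, and let $r_t=r_t([N])$.

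**Lemma 1.** *For every protocol and almost every history, $X(t)$ takes at most $2^{Lr_t}$ values in each of the following cases, where $r_t$ is the almost sure rank of the generic system.*

*(a) The observation values are fixed and $X(0)$ varies. The generic system starts from independent vectors and ignores observations.*

*(b) $X(0)=0$, $\ell=L$, and the observation values vary. The generic system starts from zero vectors.*

The proof is in Appendix A.

The total rank does not obey a closed equation, but the rank of a random subset does. Let $S_y$ contain each position independently with probability $y$, and define the *rank profile*
$$f_N(t,y)=N^{-1}\,\mathbb E\,r_t(S_y).$$
We allow $\nu$ to be a step function of time.

**Lemma 2.** *Fix $R,\Lambda,\nu$. Every sequence of averaging or generic systems with $N\to\infty$ has a subsequence along which $f_N$ converges locally uniformly. Each such limit profile $\varphi$ is Lipschitz and concave in $y$, with $\varphi(t,0)=0$ and $0\le\varphi_y\le1$. Almost everywhere, $\varphi_t=H(y,\varphi_y)$, where*
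$$H(y,p)=Ry(1-y)p(1-p)-yp+\nu\left[1-(1-y+yp)^\Lambda\right].\tag{1}$$

The proof is in Appendix B. The equation does not depend on the field or on the weights. This is why the averaging rule will match the bound of Lemma 1.

The function $H$ is concave in $p\ge0$. We call $u$ a *subsolution* where $u_t\le H(y,u_y)$, and a *supersolution* where the reverse inequality holds.

**Lemma 3.** *Let $u,w$ be Lipschitz on $[0,T]\times[0,1]$ and nondecreasing in $y$, with $w$ concave in $y$ and $u(0,\cdot)\le w(0,\cdot)$. Suppose that, almost everywhere on $\{u>w\}$, $u$ is a subsolution and $w$ is a supersolution. Then $u\le w$.*

The proof is in Appendix C.

For $\nu=0$, one stationary solution plays a special role:
$$\Phi(y)=\int_0^y\Big(1-\frac1{R(1-z)}\Big)^+dz.\tag{2}$$
It increases up to $y^*=1-1/R$, and from there on it equals $c^*=1-(1+\ln R)/R$.

### B. Stored information in steady state

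**Theorem 1.** *Let $\ell=L$, fix $\nu>0$, and let $t_N\to\infty$. The maximum over protocols of the stored information about all observations at time $t_N$ is $(C+o(1))NL$, where*
$$C=\int_0^1p(y)\,dy$$
*and $p(y)$ is the unique root of $H(y,\cdot)$ in $(0,1)$. The averaging rule with additive training attains this value. For $\Lambda=1$,*
$$C=a-\frac{1+\nu}{R}\,D_{\rm KL}\Big(\frac{\nu}{1+\nu}\,\Big\|\,a\Big),\tag{3}$$
*where $a\in(0,1)$ solves $Ra(1-a)+\nu(1-a)=a$, and $D_{\rm KL}$ is the binary divergence in nats.*

The number $a$ is the single-model availability of [1], with $R$ read as the number of successful exchanges per sojourn. The divergence term measures the unavoidable redundancy among the non-default models.

*Proof.* For $y>0$ and $p\in[0,1]$, the ratio $H(y,p)/y$ is concave in $p$ and nonincreasing in $y$. It is positive at $p=0$ and equals $-1$ at $p=1$. So $p(y)$ is well defined and nonincreasing, and $\Psi(y)=\int_0^yp$ is concave, with $Cy\le\Psi(y)\le y$.

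By concavity, $H(y,\kappa p(y))$ is at least $(1-\kappa)H(y,0)$ for $0\le\kappa\le1$, and at most this quantity for $\kappa\ge1$. Also $H(y,0)\ge\nu y\ge\nu\Psi(y)$. Hence, if $\dot\kappa=\nu(1-\kappa)$, the function $\kappa(t)\Psi(y)$ is a subsolution for $\kappa(0)=0$ and a supersolution for $\kappa(0)=1/C$. Lemma 3 gives
$$|\varphi(T,1)-C|\le e^{-\nu T}$$
for every limit profile, whatever the initial vectors.

Condition on the vectors at time $t_N-T$, and let $N\to\infty$ and then $T\to\infty$. This shows that $\mathbb E r_{t_N}/N\to C$ in both systems. Lemma 1(b) gives the upper bound. Under averaging, $X(t)$ given $\Omega$ is a function of the observations and is uniform on $2^{Lr_t}$ values, which gives the lower bound.

For $\Lambda=1$ we have $p(0+)=a$ and $p(1)=a_0:=\nu/(1+\nu)$. Solving $H=0$ for $y$ gives
$$C=a_0+\int_{a_0}^a\Big(1-\frac1{R(1-p)}+\frac{\nu}{Rp}\Big)dp,$$
which is (3). ∎

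### C. Forgetting curve and retention threshold

Theorem 1 does not say how old the stored information is. For $h\in[0,1]$, let
$$A(h)=\operatorname{area}\left\{(y,p)\in[0,1]^2:\ yp\,[1-R(1-y)(1-p)]\le h\right\}.$$

**Theorem 2.** *Fix $\tau>0$. The maximum of $I(X(0);X(\tau)\mid\Omega)$, over all protocols and all initial states chosen without knowledge of later observation values, is $(c(\tau)+o(1))NL$, where*
$$c(\tau)=\max_{0\le h\le1}\{A(h)-h\tau\}.\tag{4}$$
*It is attained by a uniform initial state and the averaging rule without training. As $\tau\to\infty$, $c(\tau)$ decreases to $c^*$.*

The proof is in Appendix D.

In Theorem 2, $N$ tends to infinity before $\tau$ does, and a loss of $o(NL)$ bits is allowed. The next result removes both restrictions.

**Theorem 3.** *Fix $\rho>0$, and let a uniform message of $\lfloor\rho N\rfloor L$ bits be encoded in $X(0)$. There is $\gamma>0$ such that the following hold for all large $N$ and all even $L$.*

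*(a) If $\rho<c^*$, there is a linear encoder, not depending on $\Omega$, with the following property. Under the averaging rule without training, with probability at least $1-e^{-\gamma N}$, the pair $(X(t),\Omega)$ determines the message for every $t\le e^{\gamma N}$.*

*(b) If $\rho>c^*$, there is a time $\tau=\tau(R,\rho)$ at which every encoder, protocol and decoder succeed with probability at most $e^{-\gamma N}$.*

The proof is in Appendix E. The exponential order in (a) is optimal. In each time unit, with probability $e^{-O(N)}$, all nodes leave and no contact occurs.

## V. Learning Capacity of an FG System

As in [1], an observation is relevant while its age is at most $\tau_l$. On average there are $n_l=\nu N\tau_l$ relevant observations. Let $L=m\ell$ with $m$ an integer. The *offered load* is their total size divided by the total memory:
$$x=\frac{n_l\,\ell}{NL}=\frac{\nu\tau_l}{m}.$$
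We take the *learning capacity* to be the largest mean fraction of relevant observations that a protocol can keep recoverable at all times. There is now no central encoder, since data enter only through their witnesses.

**Theorem 4.** *Fix $R>1$, $\Lambda\ge1$, $x>0$ and $\varepsilon>0$, and put*
$$\mathcal L=\min\Big\{1-R^{-\Lambda},\ \frac1x\Big(1-\frac{1+\ln R}{R}\Big)\Big\}.\tag{5}$$
*Let $m$ and $\tau_l$ be sufficiently large, and let $\nu=xm/\tau_l$. Then, for all sufficiently large $N$ and all $t\ge\tau_l$:*

*(a) Under every protocol, the stored information about the relevant observations is at most $(\mathcal L+\varepsilon)n_l\ell$. In particular, at most $(\mathcal L+\varepsilon)n_l$ of them are recoverable on average.*

*(b) One protocol, the same for all $t$, keeps at least $(\mathcal L-\varepsilon)n_l$ of them recoverable on average. It uses the averaging rule, additive training on parts of the model, periodic clearing of those parts, a common clock, and a random tag attached to each observation.*

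The proof is in Appendix F. The first term in (5) is the probability that an observation escapes early extinction. The second is the limit set by memory. The theorem shows that there is no further loss.

*Remark.* The decoders in Theorems 3(a) and 4(b) use $\Omega$ only to find the coefficient vectors $v_i$. As usual in network coding, nodes can carry these in headers instead. In Theorem 3(a) a header takes at most $2N$ bits, so the threshold is the same for a decoder without the history when $L/N\to\infty$.

We now show that merging is necessary. A *replication protocol* stores at most $m$ whole observations per node. A node obtains a copy only as a witness or from a holder that it meets. Decisions may use the entire past of the system, but not its future.

**Proposition 1.** *For fixed $R$ and $x$, the long-run average of the expected number of distinct observations held under any replication protocol is $O(n_l/\ln\tau_l)$ as $\tau_l\to\infty$.*

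*Proof.* Put $\beta=e^{-R}(1-e^{-1})$. An observation with between $1$ and $k$ copies disappears within one time unit with probability at least $\beta^k$, since its holders may all leave without any contact. Observations cannot disappear at a long-run rate above $\nu N$. So on average at most $\nu N\beta^{-k}$ have between $1$ and $k$ copies. At most $Nm/k$ have more copies. The total is at most
$$n_l\left(\frac{\beta^{-k}}{\tau_l}+\frac1{xk}\right).$$
Take $k=\lfloor\ln\tau_l/(2\ln(1/\beta))\rfloor$. ∎

## VI. Numerical Evaluation

The values below come from the formulas, not from simulation. They compare the fraction of nodes holding a non-default model, in the limit $\nu\to0$, with the fraction of memory that can hold lasting information.

| Contacts per sojourn $R$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Availability $1-1/R$ | 0.500 | 0.667 | 0.800 | 0.900 | 0.990 |
| Capacity $c^*$ | 0.153 | 0.300 | 0.478 | 0.670 | 0.944 |

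The relative gap is largest near the floating threshold. As $R\downarrow1$, availability is asymptotic to $R-1$, while $c^*\sim(R-1)^2/2$.

The formula also indicates how to share limited communication or computing among models. Suppose a node can afford $B$ exchange-and-merge operations per sojourn. Each serves one of $M$ separately handled models of $L$ bits, chosen uniformly at random. Each model then has $R=B/M$, and the thresholds add up to $NLB\,c^*(R)/R$. Over real $R>1$, this is largest when $R-1=2\ln R$. That gives $R\approx3.51$ and a total of about $0.102\,NLB$ bits.

## VII. Conclusions

For a large, uniformly mixed population with exponential sojourn times, the long-term memory of Floating Gossip is governed by the constant $1-(1+\ln R)/R$. Fixed-weight averaging over a small field attains it, and neither nonlinear merging nor knowledge of the future improves on it.

The results concern information held collectively about independent observations. They do not determine the prediction error of an individual node. Exact capacities with spatially correlated contacts, other sojourn distributions or partial transfers remain open.

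## Appendix

We write *w.o.p.* (with overwhelming probability) for probability at least $1-e^{-\gamma N}$, for some $\gamma>0$ and all large $N$.

**Concentration.** Let $F$ depend on the events in a fixed bounded time interval, with their weights, and on $N$ independent bits. Suppose that adding one event or flipping one bit changes $F$ by at most a constant. Then, for each $\varepsilon>0$,
$$|F-\mathbb EF|\le\varepsilon N\quad\text{w.o.p.}\tag{6}$$
To see this, condition on the number of events and apply McDiarmid's inequality. The conditional mean is Lipschitz in that number, which is Poisson with mean $O(N)$.

An additional event perturbs the matrix with rows $v_i$ by a matrix of rank at most two. Later events act linearly on the perturbation. So (6) applies to $r_t(S_y)$ and to its average over $S_y$, uniformly in the initial vectors.

### A. Proof of Lemma 1

Fix the history. Create a vertex for each position and each interval between consecutive events at that position, disregarding observation events in case (a). Its value is the model at the start of the interval. In case (b), add a vertex for each observation. Draw edges into each vertex from the arguments of the function that produces it.

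The sources are the initial vertices in case (a) and the observation vertices in case (b). All other vertices without incoming edges have constant values.

By Menger's theorem, for some $k$ there are $k$ vertex-disjoint paths from the sources to the final vertices, and $k$ vertices that meet every such path. The values of those $k$ vertices determine $X(t)$, which therefore takes at most $2^{Lk}$ values.

The coefficients of the generic system are polynomials in the edge weights. Setting the weights to $1$ on the $k$ paths and to $0$ elsewhere makes one $k\times k$ minor equal to $\pm1$. That minor is a nonzero polynomial, so $r_t\ge k$ almost surely. ∎

### B. Proof of Lemma 2

Rank is monotone and submodular, with increments at most one. So $f_N$ is concave in $y$, with slope in $[0,1]$. Events occur at rate $O(N)$ and change ranks by at most two, so $\partial_tf_N$ is bounded. The Arzelà–Ascoli theorem gives all assertions except the equation.

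Work along a convergent subsequence. Fix $t$, and a point $y\in(0,1)$ at which $p=\varphi_y(t,y)$ exists. By concavity, $\partial_yf_N(t,y)\to p$. Write $\langle S\rangle$ for the span of the vectors in $S$ at time $t$.

*Step 1: the fraction of vectors outside the span concentrates.* Let
$$P=\frac{\#\{i:v_i\notin\langle S_y\rangle\}}{N(1-y)}.$$
Differentiating the expected rank gives $\mathbb EP=\partial_yf_N\to p$.

Obtain $S_{y+\delta}$ by adding each position outside $S_y$ with probability $\delta/(1-y)$. The rank grows by at most the number of added vectors outside $\langle S_y\rangle$. Hence
$$P\ge\mathbb E\Big[\frac{r_t(S_{y+\delta})-r_t(S_y)}{\delta N}\ \Big|\ (v_i),S_y\Big].$$
By (6), the right side converges in $L^1$ to $(\varphi(t,y+\delta)-\varphi(t,y))/\delta$. Letting $\delta\downarrow0$ gives $\mathbb E(p-P)^+\to0$. Since $\mathbb EP\to p$, it follows that $P\to p$ in $L^1$.

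*Step 2: a bounded sample has no short relations.* Let $W$ be a uniform tuple of $k$ distinct positions, with $k$ fixed, and let $U=S_y\setminus W$. Call $i\in W$ *free* if $v_i\notin\langle U\rangle$.

The pair $(W,U)$ has the law of $(W,S_y)$ conditioned on being disjoint, an event of probability $(1-y)^k$. By Step 1, the indicators of being free converge jointly to independent Bernoulli$(p)$ variables.

Given one entry $i$ of $W$, consider the sets $U$ and $U\cup(W\setminus\{i\})$. Both are independent of the vectors, and both are uniform subsets of $[N]\setminus\{i\}$ given their sizes. The sizes have laws $\mathrm{Bin}(N-k,y)$ and its shift by $k-1$, whose total variation distance tends to zero. So the probabilities that $v_i$ lies in the two spans differ by $o(1)$.

The spans are nested. Therefore, with probability $1-o(1)$, the free vectors are linearly independent modulo $\langle U\rangle$.

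*Step 3: the drift.* Apply Step 2 to the participants $W$ of an event. Which of them belong to $S_y$ is independent of $U$.

- A replacement lowers the rank exactly when the position is in $S_y$ and is free. This contributes $-yp$.
- A contact changes the span only if exactly one participant is in $S_y$, which has probability $2y(1-y)$. Outside an event of probability $o(1)$, the new vector of that participant lies outside $\langle U\rangle$ exactly when at least one participant was free. The mean gain tends to $1-(1-p)^2-p=p(1-p)$. Contacts have total rate $RN/2$, so they contribute $Ry(1-y)p(1-p)$.
- If some witness in $S_y$ is not free, the new span is the old span plus $e$, and the rank grows by one. If all witnesses in $S_y$ are free and independent modulo $\langle U\rangle$, the rank is unchanged. This contributes $\nu[1-(1-y(1-p))^\Lambda]$.

Thus $\partial_tf_N\to H(y,\varphi_y)$ almost everywhere. Bounded convergence gives the equation. ∎

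### C. Proof of Lemma 3

Put $d=(u-w)^+$ and $\beta=H_p(y,w_y)$. Concavity of $H$ in $p$ gives $d_t\le\beta d_y$ almost everywhere.

The slope $w_y$ is bounded and nonincreasing in $y$, and $H_p$ is nonincreasing in $p$. So, for some constant $K$, the function $\beta(t,y)+Ky$ is nondecreasing in $y$. Moreover $\beta(t,0+)=0$ and $\beta(t,1-)<0$. Stieltjes integration by parts gives
$$\frac{\partial}{\partial t}\int_0^1d\;dy\le\int_0^1\beta\,d_y\;dy\le K\int_0^1d\;dy .$$
Since $d(0,\cdot)=0$, Gronwall's inequality gives $d=0$. ∎

### D. Proof of Theorem 2

Conditioning on the later observation values cannot decrease the mutual information, since they are independent of $X(0)$ given $\Omega$. By Lemma 1(a), it suffices to show that every limit profile with $\nu=0$ and $\varphi(0,y)=y$ satisfies $\varphi(\tau,1)=c(\tau)$. Write
$$b=Ry(1-y),\qquad H(y,p)=(b-y)p-bp^2.\tag{7}$$

*Lower bound.* By concavity, $\{p\in[0,1]:H(y,p)\ge-h\}$ is an interval $[0,p_h(y)]$. Let $\Psi_h(y)=\int_0^yp_h$, so that $\Psi_h(1)=A(h)$. The function $\Psi_h(y)-ht$ is a subsolution that starts below $y$. Lemma 3 gives $\varphi(\tau,1)\ge c(\tau)$.

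*Upper bound.* Let $0<h<1$. Since $H(y,1)=-y$, we have $p_h=1$ on $[0,h]$ and $H(y,p_h)=-h$ on $[h,1]$. On the latter interval put
$$V_h(y)=-H_p(y,p_h)=\sqrt{(b-y)^2+4bh}.$$
Concavity gives $V_h\ge h$, and the formula gives $V_h\le Ky$ for a constant $K=K(R)$. So $T(h)=\int_h^1dy/V_h(y)$ is continuous, tends to $0$ as $h\to1$, and tends to $\infty$ as $h\to0$. Choose $h$ with $T(h)=\tau$.

For $y>h$, concavity of $H$ shows that $w=\varphi-\Psi_h+ht$ satisfies $w_t+V_hw_y\le0$ almost everywhere. Hence $w$ is nonincreasing along every curve $\dot y=V_h(y)$. Indeed, after the change of variable $\int dy/V_h$, Fubini's theorem gives this for almost every such curve, and continuity gives it for all.

The curve from $(0,h)$ reaches $(\tau,1)$, and $w(0,h)=0$. Thus $\varphi(\tau,1)\le A(h)-h\tau\le c(\tau)$.

Finally, $A$ is continuous, $A(0)=\Phi(1)=c^*$, and any maximizer in (4) is at most $1/\tau$. So $c(\tau)\downarrow c^*$. ∎

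### E. Proof of Theorem 3

*Part (b).* Choose $\tau$ and $\rho'$ with $c(\tau)<\rho'<\rho$. By Appendix D and (6), the generic rank at time $\tau$ is at most $\rho'N$ w.o.p. Give the decoder the observation values as well. By Lemma 1(a), on that event it decodes at most $2^{\rho'NL}$ messages correctly. This proves (b).

*Part (a).* The $L/2$ coordinates of the models undergo the same linear map, so it suffices to treat $L=2$. The possible states at time $t$ then form a linear code $\mathcal C_t\subseteq\mathbb F_4^N$ of dimension at most $\rho N$. We must show that no nonzero message is mapped to zero. The *weight* of a codeword is its number of nonzero coordinates.

Fix $y_1<y_2<y_3<y^*$ with $\Phi(y_1)>\rho$. For a code, let $D(S)$ be the dimension of the subcode that vanishes on $S$. For $\mathcal C_t$, this is $r_t-r_t(S)$. Call a code *$\delta$-good* if $\mathbb E\,D(S_{y_1})\le2\delta N$.

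We show that the dynamics makes every code good, and that in a good code no light codeword dies out.

**Step 1.** *For each $\delta\in(0,1/2)$ there is $T$ such that any code of dimension at most $\rho N$ is w.o.p. $\delta$-good after time $T$, uniformly in the code.*

By Lemma 2 and (6), it suffices to show that every limit profile with $\nu=0$ and $\varphi(0,1)\le\rho$ satisfies $\varphi(T,y_1)\ge\mu-\delta$, where $\mu=\varphi(T,1)$. The total rank never increases, so $\mu\le\rho$. We may assume $\mu>\delta$.

Choose $0<\zeta\le\delta/2$ with $y':=y^*-\zeta\ge y_1$ and $y^*+\zeta<1$. By (7), $\varphi_t+(y-b)\varphi_y\le0$. So $\varphi$ is nonincreasing along the curves $\dot y=y-b$, which travel from $y^*+\zeta$ to $1$ in a finite time $T'$. Since $0\le\varphi_y\le1$, it follows that
$$\varphi(t,y)\ge\mu-2\zeta\qquad(t\le T-T',\ y\ge y').\tag{8}$$

For $y\le y'$ and $0\le\kappa\le1$,
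$$H(y,\kappa\Phi')=\kappa(1-\kappa)\,b\,\Phi'(y)^2\ge\kappa(1-\kappa)\,\Phi'(y')^2\,\Phi(y).$$
Let $\dot\kappa=\Phi'(y')^2\kappa(1-\kappa)$ with $\kappa(0)=\delta$, and choose $T$ so that $\kappa(T-T')\ge1-\zeta$. Consider
$$u(t,y)=\min\{\kappa(t)\Phi(y\wedge y'),\ \mu-2\zeta\}.$$
This is a subsolution for $y<y'$, and by (8) it is at most $\varphi$ for $y\ge y'$. Initially, $u\le\delta y\le\varphi(0,y)$ by concavity. Lemma 3 yields
$$\varphi(T-T',y)\ge\min\{\Phi(y\wedge y'),\mu\}-2\zeta .$$
The right side is a stationary subsolution, so the bound persists until time $T$. Since $\Phi(y_1)>\mu$, Step 1 follows.

**Step 2.** *There are $\varepsilon,K_0>0$, depending only on $y_1,y_2,y_3$, such that for every $\eta>0$ and every $\varepsilon\eta$-good code of large length:*

1. *at most $e^{K_0\eta N}$ codewords have weight at most $2\eta N$;*
2. *w.o.p., every codeword of weight at least $\eta N$ has at least $\varepsilon\eta N$ nonzero coordinates in $S_{y_3}$.*

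We use the following inequality. For a linear code $\mathcal C$ over $\mathbb F_4$, a set $S'$ of coordinates, and a subset $S$ that retains each element of $S'$ independently with probability $z\in(0,1)$,
$$\sum_{\xi\in\mathcal C}\vartheta^{|\operatorname{supp}\xi\cap S'|}\le4^{\mathbb E D(S)},\qquad\vartheta=\frac{4^{1-z}-1}{3}.\tag{9}$$
To prove it, note that the left side equals $\mathbb E\,4^{D(\tilde S)}$, where $\tilde S$ retains each element of $S'$ with probability $1-\vartheta$. Removing one coordinate increases $D$ by some $d\in[0,1]$, and convexity gives
$$\log_4(1-\vartheta+\vartheta4^d)\le d\log_4(1+3\vartheta)=(1-z)d .$$
Apply this to one coordinate at a time. Averages of $D$ over some coordinates still have increments in $[0,1]$, so (9) follows.

Now take $S'=S_{y_2}$ and $z=y_1/y_2$. By goodness and McDiarmid's inequality, $\mathbb E[D(S)\mid S']\le3\varepsilon\eta N$ w.o.p. On this event, the sum in (9) is at most $64^{\varepsilon\eta N}$. For $\varepsilon\le1$, this proves claim 1 with $K_0=\ln(64/\vartheta^2)$.

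On the same event, at most $(64/\vartheta)^{\varepsilon\eta N}$ codewords have fewer than $\varepsilon\eta N$ nonzero coordinates in $S'$. Obtain $S_{y_3}$ from $S'$ by adding each other position with probability $\omega=(y_3-y_2)/(1-y_2)$, and take $\varepsilon\le\omega/4$.

If one of these exceptional codewords has weight at least $\eta N$, then at least $\eta N/2$ of its nonzero coordinates lie outside $S'$. By Chernoff's bound, fewer than $\varepsilon\eta N$ of them are added with probability at most $e^{-\omega\eta N/16}$. Choosing also $\varepsilon\ln(64/\vartheta)<\omega/16$ proves claim 2.

**Step 3.** *There is $T_1$ such that, for all small enough $\eta$ and uniformly over $\varepsilon\eta$-good codes, w.o.p. every codeword of weight in $[\eta N,2\eta N]$ has weight at least $\eta N$ after time $T_1$.*

A *descendant* of position $i$ is a position reached from $i$ by a time-respecting path that moves along contacts and crosses no replacement. Call $i$ *fertile* if it has at least $2/\varepsilon$ descendants at time $T_1$ through paths with two further properties: they use at most $\Delta$ contacts, and they visit only positions with at most $\Delta$ contacts in $[0,T_1]$.

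As $N\to\infty$, the contact graph on $[0,T_1]$ converges locally to a Poisson Galton–Watson tree. On that tree, descendants form a branching process with birth rate $R$ and death rate $1$, which tends to infinity with probability $y^*$. So we can choose $T_1$, and then $\Delta$, such that the limiting probability of being fertile exceeds $y_3$.

Because of the truncation, one event affects the fertility of at most $O_\Delta(1)$ positions. By (6), the fertile set w.o.p. has density above some constant larger than $y_3$. By symmetry it is uniform given its size, so it can be coupled to contain $S_{y_3}$ w.o.p. By Step 2, w.o.p. each codeword under consideration has at least $\varepsilon\eta N$ fertile positions in its support.

It remains to control cancellations. Fix one such codeword. Mark its support, and let marks spread at every contact, ignoring replacements. Label each marked position by the initial position from which its mark first came. A *collision* is a contact between two marked positions, and it *spoils* their labels.

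The number of marked positions at time $T_1$ is dominated by a Yule process of rate $R$, and hence by a sum of $\lceil2\eta N\rceil$ independent geometric variables. For a large constant $K_1$ independent of $\eta$, it exceeds $K_1\eta N$ with probability at most $e^{-(K_0+1)\eta N}$.

Until it does so, collisions occur at rate at most $RK_1^2\eta^2N$. The probability of $\varepsilon\eta N/4$ or more such collisions is at most
$$\big(4eRT_1K_1^2\eta/\varepsilon\big)^{\varepsilon\eta N/4}\le e^{-(K_0+1)\eta N}$$
for small $\eta$. By claim 1 of Step 2 and a union bound, w.o.p. each codeword under consideration has at most $\varepsilon\eta N/2$ spoiled labels.

The descendants of an unspoiled position meet only unmarked positions, which hold $0$. Both averaging weights are nonzero, so all these descendants hold nonzero symbols. Descendants of different unspoiled positions are disjoint. The final weight is thus at least $(2/\varepsilon)(\varepsilon\eta N/2)=\eta N$.

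**Step 4: conclusion.** Fix $\rho<\rho'<c^*$. Choose $\eta$ small enough for Step 3, and such that at most $4^{(\rho'-\rho)N/2}$ words have weight below $\eta N$. Take $T$ from Step 1 with $\delta=\varepsilon\eta$.

Encode with a uniformly random $N\times\lfloor\rho N\rfloor$ matrix. By Appendix D and (6), the map from $X(0)$ to $X(T)$ w.o.p. has rank at least $\rho'N$. Each nonzero message is sent to a uniform element of its image. A union bound shows that w.o.p. all nonzero messages have weight at least $\eta N$ at time $T$.

Take a time grid starting at $T$, whose step divides $T_1$ and is at most $\eta/(2R+4)$. For each grid time, the following hold w.o.p., with a uniform exponent:

- the next grid interval contains at most $\eta N/2$ events, so weights change by at most $\eta N$ in it;
- the code is good, by Step 1 applied $T$ time units earlier;
- the conclusion of Step 3 holds from that time.

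For small $\gamma$, all the events above hold at every grid time up to $e^{\gamma N}$, with probability at least $1-e^{-\gamma N}$.

Suppose that they hold, and that a nonzero message is mapped to zero by time $e^{\gamma N}$. It then stays zero. At the last grid time at which its weight is at least $\eta N$, that weight is at most $2\eta N$. By Step 3, the weight is at least $\eta N$ at a later grid time, a contradiction.

Finally, some fixed encoding matrix does at least as well as the random one. ∎

### F. Proof of Theorem 4

Put $s=1-R^{-\Lambda}$. The number of descendants of the witnesses of an observation is dominated by a branching process with birth rate $R$, death rate $1$ and $\Lambda$ ancestors. Let $s_u$ be the probability that this process is alive at time $u$. Then $s_u\downarrow s$.

*Part (a).* Given $\Omega$, the state $X(t)$ does not depend on observations that have no descendant at time $t$. Since observations are independent, the stored information about the relevant ones is at most $\ell\nu N\int_0^{\tau_l}s_u\,du$. For large $\tau_l$, this is at most $(s+\varepsilon)n_l\ell$.

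Next, let $Z$ consist of the observations made in $(t-u,t]$. By Lemma 1(a) and Appendix D, the stored information is also at most
$$\mathsf H(Z\mid\Omega)+\mathsf H(X(t)\mid\Omega,Z)\le\ell\nu Nu+(c(u)+o(1))NL,$$
where $\mathsf H$ denotes entropy. Dividing by $n_l\ell=xNL$ gives $u/\tau_l+(c(u)+o(1))/x$. Choose $u$ large, and then $\tau_l$ and $N$ large.

Each recoverable observation contributes $\ell$ bits of stored information, which gives the last assertion of (a).

*Part (b): the protocol.* Fix a large integer $K$ and a number $0<z<\min\{x,c^*/s\}$. Split each model into $K$ groups of $\lfloor m/K\rfloor$ registers of $\ell$ bits. Split time into epochs of length $\sigma=\tau_l/K$, and assign the groups to the epochs cyclically. At the start of an epoch, all nodes clear its group.

The tag of an observation selects each register of the current group with probability $zK/(xm)$, and selects none with the remaining probability. The witnesses add the observation to the selected register. Contacts use the averaging rule.

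Each register thus receives a Poisson number of observations, with mean $zN$, during its epoch. At any time $t\ge\tau_l$, the groups of the last $K-1$ completed epochs have not been cleared again, and all their observations are relevant.

*The rank of a register.* Let $NF(z)$ be the expected rank of one register across all nodes, at a time between $\sigma$ and $K\sigma$ after the start of its epoch. We claim that, for each fixed $z<c^*/s$,
$$F(z)=sz+o(1),\tag{10}$$
uniformly in that time, as $N\to\infty$ and then $\sigma\to\infty$.

Counting observations with a descendant gives $F(z)\le(z/\sigma)\int_0^\sigma s_u\,du$, which is the upper bound.

For the lower bound, the register is an averaging system that starts from zero. Its observation rate $\tilde\nu(t)$ is $z/\sigma$ on $[0,\sigma]$ and zero afterwards. Choose $0<y_1<y^*$, put $\bar s=1-(1-y_1)^\Lambda$, and take $0<\zeta<y_1$ with $g:=R(1-y_1)(1-\zeta)-1>0$. Consider
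$$u(t,y)=\min\Big\{\Phi(y)-2\zeta,\ \ \bar s\int_0^t\tilde\nu-\zeta\,(y_1-y)^+\Big\}.$$
The first expression is a subsolution everywhere, and it is the smaller one for $y\le\zeta$. The second has time derivative $\bar s\tilde\nu$, and it is a subsolution for $y>\zeta$:

- for $y>y_1$ its slope is $0$, and $H(y,0)\ge\bar s\tilde\nu$;
- for $\zeta<y<y_1$ its slope is $\zeta$, and $H(y,\zeta)\ge\zeta^2g\ge z/\sigma$ once $\sigma$ is large.

So $u$ is a subsolution almost everywhere, and $u(0,\cdot)\le0$. Lemma 3 gives
$$\varphi(t,1)\ge\min\{c^*-2\zeta,\ \bar sz\}\qquad(t\ge\sigma).$$
Letting $y_1\uparrow y^*$ and $\zeta\downarrow0$ proves (10).

*From rank to recovery.* Each observation corresponds to a column of the coefficient matrix of its register. It is recoverable if its column lies outside the span of the other columns. Given the contacts and replacements, the columns are a Poisson number of independent, identically distributed vectors.

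Let $a_n$ be the expected rank of $n$ such columns. Then $a_n-a_{n-1}$ is the probability that a given column lies outside the span of the other $n-1$, and it is nonincreasing in $n$. With $n$ Poisson of mean $zN$, we have $F'(z)=\mathbb E(a_{n+1}-a_n)$, so $F$ is concave. The expected number of recoverable observations in the register is at least
$$\mathbb E[n(a_n-a_{n-1})]=zNF'(z).$$
For a fixed $z'\in(z,c^*/s)$, concavity and (10) give
$$F'(z)\ge\frac{F(z')-F(z)}{z'-z}=s-o(1).$$

Summing over registers, at least $(K-1)\lfloor m/K\rfloor zN(s-o(1))$ relevant observations are recoverable on average. Divide by $n_l=xmN$. Taking $z$ close to $\min\{x,c^*/s\}$, then $K$ large, and then $m$, $\tau_l$ and $N$ large proves (b). ∎
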